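# Identifying linear effects models of signaling networks from an asymptotically minimal set of combinatorial perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A linear effects model (LEM) describes a signaling network by a transitively closed acyclic graph whose $n$ genes make nonzero contributions, of either sign, to one phenotype. Tiuryn and Szczurek (2019) proved that perturbing all single genes, all pairs and all $\binom n3$ triples identifies every such model, and that single genes and pairs alone do not when $n\ge 6$. The triples dominate the cost, which raises the question of how many are needed.

**Results:** We prove that, besides single genes and pairs, it suffices to perturb any family of triples such that every four genes contain one of them. At most $4/9$ of the triples are then needed, and the model can be computed from the exact mean effects in polynomially many operations. This is asymptotically optimal. Even when experiments may target any number of genes, the smallest design that is fixed in advance and identifies all LEMs has $(\tau+o(1))\binom n3$ experiments. Here $1-\tau$ is the Turán density of the tetrahedron, and known bounds give $0.4422<\tau\le 4/9$. When experiments may depend on the exact means of earlier ones, two rounds with a total of at most $n^2$ experiments, each on at most three genes, suffice. With unrestricted rounds and experiment sizes, the worst-case optimum is $\Theta(n^2/\log n)$.

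**Supplementary information:** Complete proofs follow the references.

## 1 Introduction

The wiring of a signaling pathway is usually inferred by silencing its genes and recording a downstream phenotype. Silencing one gene also inactivates the genes that depend on it, so each measurement mixes the contributions of an unknown set of genes. Silencing several genes at once helps to separate these contributions. The number of combinations grows quickly, however, and it matters which of them can be left out.

Nested effects models recover a pathway from inclusions between sets of downstream effects (Markowetz *et al.*, 2005). Linear effects models (LEMs) instead express a phenotype as the sum of the contributions of all inactivated genes. Szczurek and Beerenwinkel (2016) showed that single and double perturbations identify LEMs with positive contributions. Tiuryn and Szczurek (2019) allowed both signs, so that contributions can cancel. Their main theorem states that all single, double and triple perturbations together identify the model. They also showed that triples are unnecessary for at most five genes and necessary for six. To our knowledge, their bound of $n+\binom n2+\binom n3$ experiments has not been improved. Gross and Blüthgen (2020) studied experimental design for a different task, the estimation of interaction strengths in a known topology.

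The mean effect in a LEM is also a sparse set function, and such functions can be learned from adaptively chosen evaluations. The algorithms of Chakrabarty and Huang (2012), Wendler *et al.* (2021) and Erginbas *et al.* (2026) give worst-case bounds of $O(n^2)$ evaluations here. These guarantees assume positive coefficients or conditions that exclude cancellation, and so do not cover all signed LEMs.

Here, we determine the asymptotic number of experiments needed for signed LEMs. Our main result is that two different models with the same single and double effects must disagree on *all four* triples within some set of four genes. Hence one triple in every set of four genes is enough. Families of triples with this property are classical objects of extremal combinatorics (Turán, 1941). An eight-gene example then shows that no design fixed in advance is asymptotically smaller. We also show that a second round of experiments reduces the cost from cubic to quadratic, and we find the optimal order of growth for any number of rounds. None of these bounds assumes generic contributions.

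## 2 Linear effects models

Following Tiuryn and Szczurek (2019), a LEM consists of a transitively closed directed acyclic graph (DAG) $\mathcal G$ on $V=\{1,\dots,n\}$, contributions $\beta\in(\mathbb R\setminus\{0\})^n$, and a precision $c>0$. We write $a\preceq b$ if $a=b$ or $a\to b$ is an edge. This relation is a partial order. A *root* has no incoming edges and a *leaf* has no outgoing edges. Put
$$V_a=\{b: a\preceq b\},\qquad V_X=\bigcup_{a\in X}V_a,\qquad \beta(S)=\sum_{a\in S}\beta_a .$$

An *experiment* is a nonempty set $X\subseteq V$ of targeted genes. Its outcome is normal with variance $c^{-1}$ and mean
$$f(X)=\beta(V_X),$$
independently of other outcomes. We set $f(\emptyset)=0$.

A *design* $\mathcal E$ is a family of experiments, and $\mathcal E^{(k)}$ denotes the design of all experiments on at most $k$ genes. A design is *identifying* if the values $f(X)$, $X\in\mathcal E$, determine $(\mathcal G,\beta)$ for every LEM on $V$. Equivalently, different LEMs give different distributions of the data. The variance determines $c$, so from now on a *model* means a pair $(\mathcal G,\beta)$. The theorem of Tiuryn and Szczurek says that $\mathcal E^{(3)}$ is identifying.

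### 2.1 Overlaps of perturbation effects

For nonempty $X$, define the *overlap*
$$g(X)=\beta\Big(\bigcap_{a\in X}V_a\Big).$$
We write $g(a,u,v)$ for $g(\{a,u,v\})$, and similarly for fewer arguments. Arguments may coincide. The bracket $[P]$ is 1 if the statement $P$ holds and 0 otherwise. The first of the following elementary facts is the inclusion–exclusion observation behind Proposition 1 of Tiuryn and Szczurek (2019).

**Proposition 1.** *Every model has the following properties.*

1. *For nonempty $X$, $\;g(X)=\sum_{\emptyset\ne Y\subseteq X}(-1)^{|Y|+1}f(Y)$.*
2. *The matrix $\Gamma=(g(a,b))_{a,b\in V}$ is nonsingular.*
3. *If $x$ is a leaf, then $g(x,u,v)=\beta_x[u\preceq x][v\preceq x]$ for all $u,v$. The model obtained by deleting $x$ has overlaps*
$$g'(X)=g(X)-\beta_x\,[u\preceq x\text{ for all }u\in X].$$

### 2.2 Turán designs

A family $\mathcal T$ of three-element subsets of $V$ is a *Turán system* if every four-element subset of $V$ contains a member of $\mathcal T$. We then call $\mathcal E^{(2)}\cup\mathcal T$ a *Turán design*.

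Turán's construction splits $V$ into groups $P_0,P_1,P_2$, indexed modulo 3. It takes all triples inside a group, and all triples with two genes in $P_i$ and one in $P_{i+1}$. To check the property, note that among any four genes two lie in some $P_i$. Either a third lies in $P_i\cup P_{i+1}$, or the other two both lie in $P_{i+2}$. Both cases give a chosen triple. A uniformly random assignment to groups chooses each triple with probability $4/9$, so some assignment chooses at most $\frac49\binom n3$ triples. Groups of nearly equal size attain this fraction asymptotically.

Let $T(n)$ be the smallest size of a Turán system on $n$ points. The limit
$$\tau=\lim_{n\to\infty}T(n)\Big/\binom n3$$
exists, and $1-\tau$ is called the Turán density of the tetrahedron (see Keevash, 2011). Turán conjectured that $\tau=4/9$. Razborov (2010) obtained $1-\tau\le0.561666$, and Jeong *et al.* (2026) improved this to $1-\tau<0.557789$. Thus
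$$0.442211<\tau\le 4/9. \tag{1}$$
We use these lower bounds on $\tau$ only for numerical statements.

### 2.3 Model identifiability

**Theorem 1.** *For every $n\ge1$, every Turán design is identifying. The model can be computed from the mean effects of its experiments with $O(n^5)$ arithmetic operations and comparisons.*

*Consequently, if two different models agree on $\mathcal E^{(2)}$, then there are four genes such that the models disagree on each of the four triples among them.*

The proof gives a test that recognizes the leaves of the graph from the available overlaps. Leaves are then deleted one at a time. All proofs are in the Supplementary Material.

The next example leads to a matching lower bound. It uses cancellation between contributions $\pm1$, as does the six-gene example of Tiuryn and Szczurek (2019). Its additional feature is the arrangement of the triples that distinguish the two models.

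**Example 1.** Take the blocks $B_1=\{1,2,3,4\}$ and $B_2=\{5,6,7,8\}$, with all edges from $\{1,2\}$ to $\{3,4\}$ and all edges from $\{5,6\}$ to $\{7,8\}$. Let
$$\beta=(-1,-1,1,1,-1,-1,1,1).$$
Model $M_1$ has in addition all edges from $B_1$ to $B_2$. Model $M_2$ has instead all edges from $B_2$ to $B_1$. Denote their mean effects by $f_1$ and $f_2$.

For $X$ inside one block, let $h(X)$ be its effect in that block taken alone. Each block has total contribution zero. Hence $f_1(X)=f_2(X)=h(X)$ if $X$ lies in one block. If $X$ meets both blocks, then
$$f_1(X)=h(X\cap B_1),\qquad f_2(X)=h(X\cap B_2).$$
On sets of one or two genes $h$ equals 1, except that it is 0 on $\{1,2\}$ and $\{5,6\}$, and 2 on $\{3,4\}$ and $\{7,8\}$. The models therefore agree on $\mathcal E^{(2)}$. A triple distinguishes them exactly when it consists of one of these four exceptional pairs and a gene of the other block. Every such triple meets three different classes among
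$$\{1,3\},\quad\{2,4\},\quad\{5,7\},\quad\{6,8\}. \tag{2}$$

**Theorem 2.** *Let $N(n)$ be the smallest size of an identifying design on $n$ genes, with no restriction on the sizes of its experiments. Then*
$$N(n)\le n+\binom n2+T(n)\le n+\binom n2+\frac49\binom n3,$$
*and, as $n\to\infty$,*
$$N(n)=(\tau+o(1))\binom n3 .$$

By (1), the explicit three-group design is within a factor of $1.006$ of the optimum for all sufficiently large $n$. It is asymptotically optimal if and only if Turán's conjecture holds.

## 3 Dependence of identifiability on the experimental setup

Theorem 2 concerns experiments chosen before any outcome is seen. A *sequential strategy* chooses experiments deterministically from the exact means of earlier experiments. It identifies the model if no other LEM on $V$ gives the same sequence of means.

Call two distinct genes $x,y$ *tied* if $f(\{x\})=f(\{y\})=f(\{x,y\})$. Ties are visible once $\mathcal E^{(2)}$ has been measured.

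**Theorem 3.** *After measuring $\mathcal E^{(2)}$, one can choose one triple for each tied pair so that these triples complete the identification of the model. Thus every LEM is identified in two rounds by at most $n^2$ experiments, each on at most three genes.*

*Conversely, a sequential strategy that identifies every LEM using experiments on at most $k\ge2$ genes needs at least $\binom n2/\binom k2$ experiments in the worst case.*

The proof also shows that the second round is usually unnecessary.

**Corollary 1.** *If $f(\{a\})\neq f(\{b\})$ for every edge $a\to b$ of a model, then $\mathcal E^{(2)}$ distinguishes it from every other model, whatever the signs of the other model's contributions. For each graph, this condition holds for all positive $\beta$ and for all $\beta$ outside a finite union of hyperplanes.*

With larger experiments, the number of measurements can be smaller than the number of gene pairs.

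**Theorem 4.** *If experiment sizes and the number of rounds are unrestricted, then the smallest worst-case number of experiments of a sequential strategy that identifies every LEM on $n$ genes is $\Theta(n^2/\log n)$.*

## 4 Application to the design of an infection network screen

Tiuryn and Szczurek (2019) modeled eight genes involved in *Bartonella henselae* infection. To plan a targeted screen of these genes, we may use the groups {ITGB1, FAK, Src}, {PXN, TLN1, VCL} and {CDC42, RAC1}. The grouping needs no biological justification, because Theorem 1 holds for every grouping. Section 2.2 gives 2 triples within groups and $9+6+3=18$ triples across groups. Thus 20 of the 56 triples suffice. Table 1 lists the total numbers of experiments for several network sizes.

**Table 1.** Numbers of experiments that guarantee identifiability.

| Genes | $\mathcal E^{(3)}$ | Three-group Turán design | Two rounds (upper bound $n^2$) |
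|---|---|---|---|
| 8 | 92 | 56 | 64 |
| 10 | 175 | 100 | 100 |
| 30 | 4525 | 2175 | 900 |
| 90 | 121575 | 55425 | 8100 |

## 5 Discussion and conclusions

At least five ninths of the triple perturbations in the theorem of Tiuryn and Szczurek can be omitted without any further assumption on the model. The asymptotic size of the best fixed design is governed exactly by Turán's tetrahedron problem. The cubic cost comes from having to choose all experiments in advance: one further round makes it quadratic, and unrestricted sequential experiments save another logarithmic factor.

The results have limitations. Like the theorem they strengthen, they concern exact mean effects. We do not bound the number of replicates needed under noise, and the leaf test uses exact equalities. The lower bounds are worst-case statements, and Corollary 1 shows that generic models need no triples. Finally, Theorem 4 counts only experiments. Its strategy targets many genes at once, and we make no claim about its running time.

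## Supplementary Material

A set $U\subseteq V$ is *closed* if $V_U=U$. Unions and intersections of closed sets are closed.

### S1 Proof of Proposition 1

For part 1, expand the identity
$$\prod_{a\in X}[z\in V_a]=\prod_{a\in X}\big(1-[z\notin V_a]\big)=\sum_{\emptyset\neq Y\subseteq X}(-1)^{|Y|+1}[z\in V_Y],$$
multiply by $\beta_z$ and sum over $z$.

For part 2, let $Z_{a,z}=[a\preceq z]$. Then $\Gamma=Z\,\mathrm{diag}(\beta)\,Z^{T}$. In a topological order, $Z$ is triangular with unit diagonal. Hence $\det\Gamma=\prod_z\beta_z\neq0$.

For part 3, the first formula follows from $V_x=\{x\}$. Deleting $x$ removes it from each intersection $\bigcap_{u\in X}V_u$ that contains it and changes nothing else. This gives the second formula. ∎

### S2 Proof of Theorem 1

Fix a model and a Turán system $\mathcal T$. Call a set *measured* if it belongs to $\mathcal E^{(2)}\cup\mathcal T$. By Proposition 1(1), the data determine $g$ on all measured sets. In particular, they determine
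$$R_a=\{u\in V: g(a,u)\ne0\}.$$
Note that $u\in R_a$ if and only if $a\in R_u$. The following three definitions depend only on the data.

**Candidates and rivals.** A gene $x$ is a *candidate* if $g(x)\ne0$ and
$$g(x,u,v)=g(x)\,[u\in R_x]\,[v\in R_x]\quad\text{whenever }\{x,u,v\}\text{ is measured}. \tag{3}$$
By Proposition 1(3), every leaf $x$ is a candidate, with $g(x)=\beta_x$ and $R_x=\{u:u\preceq x\}$.

Distinct candidates $x,y$ are *rivals* if $g(x,y)\neq0$. Taking $u=v$ in (3), we see that rivals have a common value $w=g(x)=g(x,y)=g(y)\ne0$, and that
$$g(x,u)=w[u\in R_x],\qquad g(y,u)=w[u\in R_y]\qquad\text{for all }u\in V. \tag{4}$$

**Relays.** For a candidate $x$, a gene $a$ is an *$x$-relay* if $g(a)=0$ and
$$g(a,u,v)\ne0\quad\text{whenever }u\in R_x\cap R_a,\ v\in R_x\text{ and }\{a,u,v\}\text{ is measured}. \tag{5}$$
No relay is a candidate.

**Withstanding a rival.** A candidate $x$ *withstands* its rival $y$ if both of the following hold.

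- **(W1)** For every $u\in R_x\setminus R_y$, there is a candidate $a\in R_y\setminus R_x$ with $u\in R_a$, or an $x$-relay $a\in R_x\setminus R_y$ with $u\notin R_a$.
- **(W2)** For every $u\in R_y\setminus R_x$, there is a candidate $a\in R_y\setminus R_x$ with $u\in R_a$.

**Lemma 1.** *A leaf withstands each of its rivals.*

*Proof.* Let $x$ be a leaf and $y$ a rival. Then $y\preceq x$ and $w=\beta_x$. Put $S=V_y\setminus\{x\}$. By (4), every gene $v$ satisfies
$$\beta(S\cap V_v)=g(y,v)-g(x,v)=w\big([v\in R_y]-[v\in R_x]\big). \tag{6}$$

Let $u$ belong to exactly one of $R_x$ and $R_y$. By (6), $S\cap V_u$ is nonempty. Choose a $\preceq$-maximal element $a$ of this set. Since $V_y\cap V_u$ is closed, maximality gives $V_a\subseteq\{a,x\}$. Hence $S\cap V_a=\{a\}$, and (6) gives
$$0\ne\beta_a=w\big([a\in R_y]-[a\in R_x]\big). \tag{7}$$

*Case 1: $V_a=\{a\}$.* Then $a$ is a leaf, and hence a candidate. We have $a\notin R_x$, so $a\in R_y$ by (7). Since $u\preceq a$, we also have $u\in R_a$.

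*Case 2: $V_a=\{a,x\}$.* Then $a\in R_x$, so (7) gives $a\notin R_y$ and $\beta_a=-w$. Therefore $g(a)=0$ and
$$g(a,v,v')=w-w[v\preceq a][v'\preceq a]\qquad\text{for all }v,v'\in R_x .$$
Taking $v'=v$ shows that a gene $v\in R_x$ lies in $R_a$ exactly when $v\not\preceq a$. For such $v$, the displayed value is $w\neq0$ for every $v'\in R_x$. Thus $a$ is an $x$-relay. Moreover, $u\preceq a\preceq x$ gives $u\in R_x$ and $u\notin R_a$.

For $u\in R_x\setminus R_y$, the two cases give the two alternatives of (W1). For $u\in R_y\setminus R_x$, only Case 1 is possible, which gives (W2). ∎

**Lemma 2.** *Two rivals cannot both withstand each other.*

*Proof.* Suppose that $x$ and $y$ do. If $R_x=R_y$, then by (4) the matrix $\Gamma$ has two equal rows, contrary to Proposition 1(2). By symmetry, we may therefore assume that $U=R_x\setminus R_y$ is nonempty.

Let $A$ be the set of $x$-relays in $U$ and $B$ the set of candidates in $U$. These sets are disjoint. Condition (W2), for $y$ against $x$, says that
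$$R_u\cap B\neq\emptyset\qquad\text{for every }u\in U. \tag{8}$$
In particular, $B\neq\emptyset$.

*Step 1: for every $b\in B$ there is $a\in A$ with $b\notin R_a$.* Otherwise (W1), for $x$ against $y$, gives a candidate $a\in R_y\setminus R_x$ with $b\in R_a$. Since $x,y\in R_x\cap R_y$, the four candidates $x,y,a,b$ are distinct. They satisfy
$$g(x,y),\ g(y,a),\ g(a,b),\ g(b,x)\ne0,\qquad g(x,a)=g(y,b)=0 .$$
Any three of them can therefore be named $p,q,r$ so that $p,r\in R_q$ and $r\notin R_p$. One of these four triples is measured, because $\mathcal T$ is a Turán system. For that triple, (3) at $q$ gives $g(p,q,r)\ne0$, while (3) at $p$ gives $g(p,q,r)=0$. This contradiction proves Step 1, and shows that $A\ne\emptyset$.

*Step 2: a second set of four genes.* Choose $a_1\in A$ with $|R_{a_1}\cap B|$ as small as possible. By (8), there is $b_1\in R_{a_1}\cap B$. By Step 1, there is $a_2\in A$ with $b_1\notin R_{a_2}$. If $R_{a_2}\cap B$ were contained in $R_{a_1}\cap B$, it would be strictly smaller, contrary to the choice of $a_1$. So there is $b_2\in(R_{a_2}\cap B)\setminus R_{a_1}$.

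The genes $a_1,a_2,b_1,b_2$ are distinct, lie in $R_x$, and satisfy
$$b_j\in R_{a_i}\iff i=j .$$
Some triple $X$ among them is measured. It contains a pair $a_i,b_i$, so (5) at $a_i$ gives $g(X)\neq0$. It also contains a pair $a_k,b_j$ with $k\ne j$, so (3) at $b_j$ gives $g(X)=0$. This is a contradiction. ∎

**Lemma 3.** *A gene is a leaf if and only if it is a candidate that withstands all of its rivals.*

*Proof.* A leaf has this property by Lemma 1. Let $x$ be a candidate that is not a leaf, and choose a leaf $y$ with $x\to y$. Then $g(x,y)=\beta_y\neq0$, so $x$ and $y$ are rivals. By Lemma 1, $y$ withstands $x$. By Lemma 2, $x$ does not withstand $y$. ∎

*Proof of Theorem 1.* Lemma 3 finds a leaf $x$ from the data. Its contribution is $g(x)$, and its incoming edges come from $R_x\setminus\{x\}$. The members of $\mathcal T$ that avoid $x$ form a Turán system on $V\setminus\{x\}$. Proposition 1(3) gives the overlaps of the model with $x$ deleted on all measured sets that avoid $x$. Induction on $n$ recovers the rest of the model.

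In one stage, finding the candidates takes $O(n^3)$ operations. Testing the relay property takes $O(n^2)$ operations for each pair $(x,a)$. Testing (W1) and (W2) then takes $O(n^2)$ operations for each pair $(x,y)$. The $n$ stages therefore take $O(n^5)$ operations.

Finally, let two different models agree on $\mathcal E^{(2)}$. By what we have proved, the triples on which they agree do not form a Turán system. So some set of four genes contains no such triple. ∎

### S3 Proof of Theorem 2

The upper bounds follow from Theorem 1 and Section 2.2. For the lower bound, we use the classical theorem that blowing up a hypergraph does not change its Turán density (Erdős, 1964; Erdős and Simonovits, 1983; see Keevash, 2011, Section 2). We need the following case.

> For every $\delta>0$ there is an integer $m\geq 8$ with this property. If $\mathcal H$ is a family of at least $(1-\tau+\delta)\binom m3$ triples on $m$ points, then there are disjoint two-element sets $C_1,\dots,C_4$ such that every triple meeting three of them belongs to $\mathcal H$.

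Fix $0<\varepsilon<\tau$, take $m$ for $\delta=\varepsilon/2$, and let $n>2m^4/\varepsilon$. Let $\mathcal E$ be any design with $|\mathcal E|\le(\tau-\varepsilon)\binom n3$. We show that it is not identifying.

Choose an $m$-element set $S\subseteq V$ uniformly at random. Let $\rho$ be the fraction of the triples in $S$ that do not belong to $\mathcal E$. Then $\rho\le1$ and $\mathbb E\rho\ge1-\tau+\varepsilon$, so
$$\Pr(\rho\ge1-\tau+\varepsilon/2)\ge\varepsilon/2 .$$
A fixed set of at least four genes lies in $S$ with probability at most $(m/n)^4$. Hence the probability that $S$ contains an experiment of $\mathcal E$ of size at least four is at most
$$|\mathcal E|(m/n)^4\le m^4/n<\varepsilon/2.$$
Some $S$ therefore has $\rho\ge1-\tau+\varepsilon/2$ and contains no such experiment.

Apply the quoted theorem to the triples in this $S$ that do not belong to $\mathcal E$, and put $U=C_1\cup\dots\cup C_4$. Every experiment of $\mathcal E$ inside $U$ has at most three genes, and none meets three of the sets $C_i$.

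Place the models $M_1,M_2$ of Example 1 on $U$ so that the classes (2) are $C_1,\dots,C_4$. They agree on every experiment of $\mathcal E$ inside $U$. Extend both models to $V$ by giving each gene outside $U$ contribution 1, an edge to every gene of $U$, and no other edges. The resulting graphs are different transitively closed DAGs.

The extension does not change the effect of any $X\subseteq U$. If $X\not\subseteq U$, then $V_X=X\cup U$ in both models, and the effects agree because the contributions are the same. Thus $\mathcal E$ does not distinguish the two models.

It follows that $N(n)>(\tau-\varepsilon)\binom n3$ for all sufficiently large $n$. ∎

### S4 Proofs of Theorem 3 and Corollary 1

**Lemma 4.** *If different models $M_1,M_2$ agree on $\mathcal E^{(2)}$, then there are genes $x,y$ with $y\to x$ in $M_1$ and $x\to y$ in $M_2$. Any such genes are tied.*

*Proof.* The models have the same matrix $\Gamma$. We use induction on $n$, the case $n=1$ being vacuous. Let $x$ be a leaf of $M_1$.

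Suppose that $x$ is also a leaf of $M_2$. By Proposition 1(3), it has the same contribution and incoming edges in both models. Deleting it leaves two different models with the same matrix of overlaps, and hence the same single and double effects. The induction hypothesis applies to them.

Otherwise, choose a leaf $y$ of $M_2$ with $x\to y$ in $M_2$. Then $g(x,y)\ne0$. Since $x$ is a leaf of $M_1$, this forces $y\to x$ in $M_1$.

For the last claim, $f(\{x,y\})$ equals $f(\{y\})$ in $M_1$ and equals $f(\{x\})$ in $M_2$. ∎

*Proof of Theorem 3.* For each tied pair $x,y$ we have $g(x)=g(y)=g(x,y)$. Since $\Gamma$ is nonsingular, some gene $a$ has $g(x,a)\ne g(y,a)$, and necessarily $a\notin\{x,y\}$. Take the smallest such $a$ and measure $\{x,y,a\}$ in the second round. The total number of experiments is at most $n+2\binom n2=n^2$.

Suppose that two different models agree in the first round. They then receive the same second round. For the pair given by Lemma 4, the overlap $g(x,y,a)$ equals $g(x,a)$ in $M_1$ and $g(y,a)$ in $M_2$. These values differ. By Proposition 1(1), the effects of $\{x,y,a\}$ differ as well.

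For the lower bound, run the strategy on the graph without edges, with $\beta_a=a$. If it uses fewer than $\binom n2/\binom k2$ experiments, then some pair $a\ne b$ lies in none of them. Add the edge $a\to b$ and replace $\beta_a$ by $a-b\ne0$. This preserves the effect of every experiment that does not contain both genes, so the strategy observes the same means for a different model. ∎

*Proof of Corollary 1.* By Lemma 4, a model that agrees with another on $\mathcal E^{(2)}$ has an edge joining tied genes. For an edge $a\to b$, we have $f(\{a\})-f(\{b\})=\beta(V_a\setminus V_b)$, and $a\in V_a\setminus V_b$. This is a nonzero linear form in $\beta$, and it is positive when $\beta$ is positive. ∎

### S5 Proof of Theorem 4

The lower bound is the usual counting argument, as used for coverage functions by Chakrabarty and Huang (2012). Split $V$ into two nearly equal parts, allow any set of edges from the first to the second, and set all contributions to 1. This gives $2^{\lfloor n^2/4\rfloor}$ models. Every effect lies in $\{1,\dots,n\}$, so at least $\lfloor n^2/4\rfloor/\log_2n$ experiments are needed in the worst case.

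The upper bound uses two standard tools, whose short proofs we include. The first is a superimposed code in the sense of Kautz and Singleton (1964). The second is the coin-weighing argument of Erdős and Rényi (1963), combined with the Littlewood–Offord inequality as in Choi and Kim (2010).

**Lemma 5.** *For $2\le k\le n$ there is a family $\mathcal F$ of $O(k^2\log n)$ subsets of $V$ such that, whenever $x\in L\subseteq V$ and $|L|\le k$, some $S\in\mathcal F$ has $S\cap L=\{x\}$.*

*Proof.* Include each gene in $S$ independently with probability $1/k$. A given pair $(L,x)$ is served with probability at least $\frac1k(1-\frac1k)^{k-1}\ge1/(ek)$. There are at most $n^k$ pairs. With $t>ek^2\ln n$ independent sets, the probability that some pair is not served is at most $n^ke^{-t/(ek)}<1$. ∎

**Lemma 6.** *Let $A$ be a set of $m\ge2$ genes with known nonzero contributions. There are $t=O(m/\log m)$ sets $S_1,\dots,S_t\subseteq A$ such that the numbers $\beta(I\cap S_j)$ determine every $I\subseteq A$. The implied constant is absolute.*

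*Proof.* For bounded $m$, use singletons. Otherwise, take $t=\lceil8m/\log_2m\rceil$ independent uniformly random subsets. The indicator vectors of two different subsets of $A$ differ by a vector $d\in\{-1,0,1\}^A$ with $s\ge1$ nonzero entries.

Erdős (1945) proved that at most $\binom{s}{\lfloor s/2\rfloor}$ of the $2^s$ subset sums of $s$ nonzero reals can take the same value. Hence
$$\Pr\Big(\sum_{a\in S_j}d_a\beta_a=0\Big)\le2^{-s}\binom{s}{\lfloor s/2\rfloor}\le\min\{1/2,\,s^{-1/2}\}.$$
Treating $s\le\sqrt m$ and $s>\sqrt m$ separately, the probability that some $d$ gives zero for all $j$ is at most
$$(2m+1)^{\sqrt m}\,2^{-t}+3^m m^{-t/4}.$$
The first term tends to zero and the second is at most $(3/4)^m$. So suitable sets exist for large $m$. ∎

The strategy has two phases. We may assume that $n$ is large.

**Phase 1: finding a topological order and all contributions.** We maintain a closed set $U$, initially $V$, and repeatedly remove roots of the graph induced on $U$. For $Y\subseteq U$, put
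$$F(Y)=f(U)-f(U\setminus Y).$$
Each value costs at most two experiments. Since $U$ is closed, $F(Y)$ is the sum of $\beta_z$ over those $z\in U$ for which $\{u\in U:u\preceq z\}\subseteq Y$.

Let $L_1$ be the set of roots of $U$, let $L_2$ be the set of roots of $U\setminus L_1$, and put $L=L_1\cup L_2$. The description of $F$ gives three facts.

- **(a)** $F(\{x\})=\beta_x$ if $x\in L_1$, and $F(\{x\})=0$ otherwise.
- **(b)** If $F(Y)\ne0$, then $Y$ meets $L_1$.
- **(c)** If $Y\cap L=\{x\}$ with $x\in L_1$, then $F(Y)=\beta_x$.

For (c), every other gene of $Y$ lies outside $L$. It therefore has an ancestor in $L_2$, which is not in $Y$, and so it does not contribute.

Let $k=\lceil n^{1/3}\rceil$ and take $\mathcal F$ from Lemma 5. Call $Y$ *flagged* if $F(Y\cap S)\ne0$ for some $S\in\mathcal F$. By (b), a flagged set meets $L_1$. If $|L|\le k$, then by (c) every set that meets $L_1$ is flagged.

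Start with $Y=U$ and bisect repeatedly, keeping the first half if it is flagged and the second half otherwise. After $O(k^2\log^2n)$ experiments, one gene $x$ remains. If $|L|\le k$, the retained set always meets $L_1$, so $x\in L_1$. Now measure $F(\{x\})$.

- If $F(\{x\})\neq0$, then $x$ is a root and this value is $\beta_x$. Remove $x$ from $U$.
- If $F(\{x\})=0$, then $|L|>k$. Test all singletons by (a), remove all the roots found, and do the same once more on the remaining set. This uses $O(n)$ experiments, removes more than $k$ genes, and finds their contributions.

Repeat until $U$ is empty. There are at most $n$ bisection searches, and the second case occurs at most $n/k$ times. Phase 1 therefore uses
$$O(nk^2\log^2n+n^2/k)=O(n^{5/3}\log^2 n)$$
experiments. The order of removal is a topological order.

**Phase 2: finding the edges.** Process the genes in reverse order of removal. When we reach $a$, the set $U$ of processed genes is closed and contains $V_a\setminus\{a\}$. By induction, the graph on $U$ is known. It remains to find $V_a\cap U$.

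Let $S\subseteq U$ be an antichain, that is, a set with no edges between its members. Both $V_S$ and $V_S\setminus S$ are known closed sets. Hence
$$f(\{a\}\cup V_S)-f\big(\{a\}\cup(V_S\setminus S)\big)=\beta(S\setminus V_a).$$
Since $\beta$ is known, two experiments give $\beta(S\cap V_a)$. Taking $S=\{z\}$ decides whether $z\in V_a$.

Remove antichains of size at least $\sqrt n$ from $U$ for as long as possible. Dilworth (1950) proved that a finite partial order whose largest antichain has size $r$ can be partitioned into $r$ chains. The remainder of $U$ therefore splits into fewer than $\sqrt n$ chains.

For each removed antichain $A$, Lemma 6 finds $V_a\cap A$ with $O(|A|/\log n)$ experiments, because subsets of $A$ are antichains and $|A|\geq\sqrt n$. On each chain, $V_a$ is a terminal segment, which binary search finds with $O(\log n)$ experiments. The cost for $a$ is thus
$$O(n/\log n+\sqrt n\log n)=O(n/\log n).$$
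Summing over the $n$ genes and adding Phase 1 gives $O(n^2/\log n)$ experiments. ∎
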